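\documentclass[10pt]{article}
\usepackage[margin=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ve}{\mathbf{e}}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\allowdisplaybreaks

\begin{document}
\title{Randomized Signaling in the Gaussian Hypothesis Testing Game:\\ Stackelberg Equilibria under a Peak Power Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sar{\i}ta\c{s}, Gezici and Y\"uksel solved the binary Stackelberg signaling game over a peak-limited Gaussian channel for deterministic signals. We allow arbitrary signal distributions, in any dimension. We prove that the receiver's decision under any policy is a garbling of its decision under full-power antipodal signaling. This gives an explicit equilibrium outside one parameter region. When the receiver strictly prefers one decision a priori, it also gives the exact condition for an informative equilibrium. For fixed powers and noise, the equilibrium signals are unchanged by small perturbations of the team setup. In the remaining region, the intermediate signal separations of the deterministic solution are never optimal. There we give bounds, but no closed form. For a transmitter that wants to pool the hypotheses, and a fixed power ratio $P_0/P_1\le9$, we show that the loss relative to noiseless persuasion has exact order $e^{-a^2/2}a^{-1/2}(\ln a)^{-1/4}$ as the normalized amplitude $a$ grows, uniformly in the dimension. No bounded number of signal levels attains this order.
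\end{abstract}

\section{INTRODUCTION}

When a transmitter and a receiver disagree about priors or costs, signal design becomes a game. For binary hypothesis testing in Gaussian noise, the Stackelberg equilibria were classified in \cite[Theorems 3.1 and 5.2]{SGY}, under the assumption that each hypothesis is mapped to one fixed signal. The transmitter then chooses a single number, the distance between the two signals.

A transmitter that can commit often gains by randomizing \cite{KG}, so the assumption is a real restriction. In this paper we remove it. The transmitter now chooses two probability measures, and the decision regions of the receiver need not be half-spaces, or even connected.

\subsection{Notation}

The standard Gaussian density on $\R^n$ is $\varphi_n$, with $\varphi=\varphi_1$ and $\varphi_0=1$. We use
\[
\Q(x)=\int_x^\infty\varphi(r)\dd r,\qquad M(x)=\frac{\Q(x)}{\varphi(x)}=\int_0^\infty e^{-xr-r^2/2}\dd r .
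\]
The unit mass at $s$ is $\delta_s$, convolution is $*$, and $x_+=\max\{x,0\}$. A signed measure $m$ has Jordan decomposition $m_+-m_-$ and variation $|m|$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$, and $f\asymp g$ if also $g\lesssim f$. The function $M$ is decreasing and log-convex, and $M(x)\asymp1/(1+x)$ for $x\ge0$.

\subsection{Preliminaries}

The observation is
\[
\HH_i:\ Y=S_i+N,\qquad i\in\{0,1\},
\]
where $N\sim\mathcal N(0,\Sigma)$ in $\R^n$ and $\Sigma$ is positive definite. A \emph{policy} of the transmitter is a pair $(\mu_0,\mu_1)$ of Borel probability measures, with $\mu_i$ supported in $\{\|s\|^2\le P_i\}$ and $P_i>0$. The signal $S_i\sim\mu_i$ is independent of $N$. The receiver knows the policy and observes only $Y$.

Player $j\in\{t,r\}$ has priors $\pi_i^j>0$, pays $C^j_{ki}$ when $\HH_k$ is decided under $\HH_i$, and minimizes its expected cost $r^j$. In a \emph{Stackelberg equilibrium}, the policy minimizes $r^t$ given that the receiver best responds. The equilibrium is \emph{informative} if the law of the decision depends on the hypothesis.

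We assume $(C^r_{10}-C^r_{00})(C^r_{01}-C^r_{11})>0$, since otherwise a constant decision is optimal for the receiver. As in \cite{SGY}, let $\zeta=\operatorname{sgn}(C^r_{01}-C^r_{11})$ and
\[
\tau=\frac{\pi_0^r(C^r_{10}-C^r_{00})}{\pi_1^r(C^r_{01}-C^r_{11})},\qquad
k_0=\pi_0^t\zeta(C^t_{10}-C^t_{00})\tau^{-1/2},\qquad
k_1=\pi_1^t\zeta(C^t_{01}-C^t_{11})\tau^{1/2}.
\]
Interchanging the hypotheses inverts $\tau$ and swaps $k_0$ with $k_1$ and $P_0$ with $P_1$. Results stated for $\tau>1$ therefore cover all $\tau\ne1$.

Let $\lambda_{\min}$ be the least eigenvalue of $\Sigma$, and put
\[
a_i=\sqrt{P_i/\lambda_{\min}},\qquad d=a_0+a_1 .
\]
We multiply $Y$ by $\Sigma^{-1/2}$, so that from now on $N$ is standard. The signals admissible under $\HH_i$ then lie in the ball of radius $a_i$. They include the segment $[-a_i,a_i]\ve$, where $\ve$ is any unit eigenvector for $\lambda_{\min}$. The policies $(\delta_{-a_0\ve},\delta_{a_1\ve})$ are called \emph{antipodal}.

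For a given policy, define
\[
u=\mu_1*\varphi_n,\qquad v=\tau\,\mu_0*\varphi_n,\qquad \ell=\ln(u/v),\qquad D=\{\ell>0\}.
\]
The receiver takes one decision on $D$, namely $\HH_1$ if $\zeta=1$ and $\HH_0$ if $\zeta=-1$. It takes the other on $\{\ell<0\}$. Let $\alpha$ and $\beta$ be the probabilities of the first decision under $\HH_0$ and $\HH_1$. We call $(\alpha,\beta)$ the \emph{outcome}. Since $u-v$ is real analytic, ties have probability zero unless $u\equiv v$. That requires $\tau=1$ and gives $\alpha=\beta$.

Substitution shows that $r^t$ equals a constant minus $\tau^{-1/2}G$, where the \emph{gain} $G$ is
\begin{equation}\label{eq:gain}
G=k_1\beta-\tau k_0\alpha=(k_1-k_0)\beta+k_0V,\qquad V=\beta-\tau\alpha=\int(u-v)_+ .
\end{equation}
The supremum of $G$ over all policies is denoted by $G^*$.

A deterministic policy with separation $r=\|S_1-S_0\|>0$ has
\begin{equation}\label{eq:det}
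\alpha=\Q(t_r),\qquad\beta=\Q(t_r-r),\qquad\text{where }t_r=\frac{\ln\tau}{r}+\frac r2\ \text{ and }\ \varphi(t_r-r)=\tau\varphi(t_r).
\end{equation}
The antipodal values, for which $r=d$, are written $\bar\alpha,\bar\beta,\bar V,\bar G$. For $\tau>1$, the classification in \cite{SGY} can be restated as follows. If $k_1\le k_0$, the best separation is $0$ or $d$ according to the sign of $\bar G$. If $k_1>k_0$, it is $d$, unless
\begin{equation}\label{eq:interior}
k_0+k_1<0\quad\text{and}\quad d_\circ:=\sqrt{\frac{2(k_0-k_1)\ln\tau}{k_0+k_1}}<d,
\end{equation}
in which case it is $d_\circ$.

\subsection{Two Motivating Setups}

\subsubsection{Subjective Priors}
As in \cite{SGY}, the players may share their costs and differ in their priors. Then $k_0,k_1>0$ and $k_1/k_0=\pi_1^t\pi_0^r/(\pi_0^t\pi_1^r)$.

\subsubsection{A Transmitter with a Preferred Decision}
Let $\zeta=1$ and $\tau>1$, so that an uninformed receiver decides $\HH_0$. If the transmitter prefers the decision $\HH_1$ under both hypotheses, then $k_0<0<k_1$. This is the prosecutor--judge example of \cite{KG}, played over a Gaussian channel.

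\subsection{Related Literature}

The closest work is \cite{SGY}, whose model and parameters we use. Without noise, the game is the Bayesian persuasion problem of Kamenica and Gentzkow \cite{KG}, studied with differing priors in \cite{AC}. Kaz{\i}kl{\i}, Gezici and Y\"uksel \cite{KGY} characterize when randomization helps a sender with a finite source and noiseless messages. Robustness to prior mismatch under quadratic costs is treated in \cite{KSGY}.

Persuasion over finite noisy channels is studied by Tsakas and Tsakas \cite{TT} and by Le Treust and Tomala \cite{LT}. The first paper solves the prosecutor--judge game for strongly symmetric channels and finds that the sender gains from having more messages. Our result on the number of signal levels is similar in spirit. The second determines the limiting value when many copies of a problem are coded jointly. Neither result determines the equilibrium for one use of a peak-limited Gaussian channel. In a team problem with second and fourth moment constraints, three levels per symbol suffice \cite{GGA}.

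Our main external tool is the Gaussian isoperimetric inequality \cite{Bor,ST}. The policies of Section~\ref{sec:snr} are perturbations of the pooling policy of \cite{KG}.

\subsection{Contributions}

(i) We show that every outcome lies in the triangle with vertices $(0,0)$, $(\bar\alpha,\bar\beta)$ and $(1,1)$. (ii) For $\tau>1$, we extend the informativeness criterion of \cite{SGY} to all policies, solve the game in three of four parameter regions, and show that the separation $d_\circ$ in \eqref{eq:interior} is always beaten. (iii) We give an explicit neighborhood of the team setup in which only antipodal policies are optimal. (iv) For $\tau>1$, $k_0<\min\{0,k_1\}$ and a fixed ratio $P_0/P_1\le9$, we find the exact order of the loss caused by noise at high signal-to-noise ratio (SNR), with and without a bound on the number of signal levels.

Section~\ref{sec:out} proves (i), Section~\ref{sec:st} proves (ii) and (iii), and Section~\ref{sec:snr} proves (iv). Section~\ref{sec:con} lists what remains open.

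\section{ANALYSIS of the ACHIEVABLE OUTCOMES}\label{sec:out}

The Gaussian isoperimetric inequality \cite{Bor,ST} states that if a Borel set has standard Gaussian measure $\Q(z)$, then its $r$-neighborhood has measure at least $\Q(z-r)$. We first apply it to the decision regions.

\begin{lemma}\label{lem:iso}
The function $\ell$ is $d$-Lipschitz. Suppose that $D$ and $D^c$ both have positive measure, and define $z(s)$ by $\Pr(s+N\in D)=\Q(z(s))$. Then $z$ is $1$-Lipschitz. Moreover, with $z=z(s)$ and with $\ell$ evaluated at $s+N$,
\begin{equation}\label{eq:iso}
\E\big[e^{\ell}\one_{\{\ell\le0\}}\big]\ge\varphi(z)M(d-z),\qquad
\E\big[e^{-\ell}\one_{\{\ell>0\}}\big]\ge\varphi(z)M(d+z).
\end{equation}
\end{lemma}

\begin{proof}
Differentiation gives $\nabla\ell(y)=\E[S_1\mid S_1+N=y]-\E[S_0\mid S_0+N=y]$, which has norm at most $d$. The Neyman--Pearson lemma gives $\Q(z(s'))\le\Q(z(s)-\|s-s'\|)$, so $z$ is $1$-Lipschitz.

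On the $r$-neighborhood of $D$ we have $\ell\ge-dr$. Isoperimetry therefore gives $\Pr(-dr\le\ell\le0)\ge\Q(z-r)-\Q(z)$. Integrating by parts,
\[
\E\big[e^{\ell}\one_{\{\ell\le0\}}\big]=\int_0^\infty d\,e^{-dr}\Pr(-dr\le\ell\le0)\dd r\ge\int_0^\infty e^{-dr}\varphi(z-r)\dd r=\varphi(z)M(d-z).
\]
The same argument applied to $D^c$, which has probability $\Q(-z)$, gives the second inequality.
\end{proof}

\begin{thm}\label{thm:tri}
Let $0<\tau<\infty$. For every policy and every best response, $(\alpha,\beta)$ lies in the triangle with vertices $(0,0)$, $(\bar\alpha,\bar\beta)$ and $(1,1)$. Moreover $V\le\bar V$, with equality only for antipodal policies.
\end{thm}

\begin{remark}
Thus the law of the decision under each hypothesis can be reproduced by taking the antipodal decision and sometimes overwriting it with a constant. The usual convexity argument only places the outcome below the operating characteristic of the antipodal pair. That curve lies strictly above the triangle except at the three vertices.
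\end{remark}

\begin{proof}
Let $V_r$ be the value of $V$ at deterministic separation $r$. By \eqref{eq:det}, its derivative in $r$ is $\varphi(t_r-r)>0$. Take $S_0$ and $S_1$ independent. Convexity of $x\mapsto x_+$ gives $V\le\E V_{\|S_1-S_0\|}\le\bar V$. Equality forces $S_1/a_1=-S_0/a_0$ to be a unit vector almost surely. By independence this vector is constant, so the policy is antipodal.

If $u\equiv v$, or if $D$ or $D^c$ is null, then $\alpha=\beta$ and the outcome is in the triangle. Assume otherwise. We must prove
\begin{equation}\label{eq:three}
\beta\ge\alpha,\qquad\frac\beta\alpha\le\frac{\bar\beta}{\bar\alpha},\qquad\frac{1-\alpha}{1-\beta}\le\frac{1-\bar\alpha}{1-\bar\beta}.
\end{equation}
The first inequality follows from $\beta\ge\tau\alpha$ if $\tau\ge1$, and from $1-\beta\le\tau(1-\alpha)$ if $\tau<1$. The third is the second with the hypotheses interchanged. For the second, there are two cases.
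\begin{enumerate}
\item \underline{$z\ge t_d-d$ on $\supp\mu_1$.} By log-convexity, $M(z+d)/M(z)$ is nondecreasing in $z$. Hence \eqref{eq:iso} and \eqref{eq:det} give
\[
\tau\alpha=\int_De^{-\ell}u\ge\int\Q(z)\frac{M(z+d)}{M(z)}\dd\mu_1\ge\beta\,\frac{M(t_d)}{M(t_d-d)}=\beta\,\frac{\tau\bar\alpha}{\bar\beta}.
\]
\item \underline{$z(s_1)<t_d-d$ for some $s_1\in\supp\mu_1$.} Every point of $\supp\mu_0$ is within distance $d$ of $s_1$. So $z<t_d$ on $\supp\mu_0$, and $\alpha>\bar\alpha$. Therefore
\[
\frac\beta\alpha=\tau+\frac V\alpha\le\tau+\frac{\bar V}{\bar\alpha}=\frac{\bar\beta}{\bar\alpha}.
\]
\end{enumerate}
This proves \eqref{eq:three}.
\end{proof}

\section{STACKELBERG GAME ANALYSIS}\label{sec:st}

\subsection{Equilibrium Solutions}

The gains at the vertices of the triangle are $0$, $\bar G$ and $k_1-\tau k_0$. The equilibria are classified by comparing them.

\begin{thm}\label{thm:st}
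Let $\tau>1$. A Stackelberg equilibrium over all randomized policies exists, and Table~\ref{tab} holds. In Cases 2 and 3, if the inequality on $\bar G$ is strict, only antipodal policies are optimal. In Case 4, no deterministic policy with separation less than $d$ is optimal. In particular, an informative equilibrium exists if and only if $k_1>k_0$ or $\bar G\ge0$.
\end{thm}

\begin{table}[ht]
\centering
\caption{Equilibria over all randomized policies for $\tau>1$.}\label{tab}
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|c|l|l|l|}
\hline
Case&Condition&Gain&Equilibrium\\\hline
1&$k_1\le k_0$, $\bar G<0$&$G^*=0$&always non-informative\\\hline
2&$k_1\le k_0$, $\bar G\ge0$&$G^*=\bar G$&antipodal is optimal\\\hline
3&$k_1>k_0$, $\bar G\ge k_1-\tau k_0$&$G^*=\bar G$&antipodal is optimal\\\hline
4&$k_1>k_0$, $\bar G<k_1-\tau k_0$&$0<G^*\le(k_1-k_0)\Big(1-\frac{(\tau-1)(1-\bar\beta)}{\tau-1+\bar V}\Big)$&always informative\\\hline
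\end{tabular}
\end{table}

\begin{remark}
Randomization thus leaves the informativeness criterion of \cite{SGY} unchanged for $\tau\ne1$. It does change the equilibria. If $k_1>k_0$ and \eqref{eq:interior} holds, the best deterministic separation is $d_\circ<d$, so every equilibrium policy is randomized.
\end{remark}

\begin{proof}
The set of policies is weakly compact. Along a weakly convergent sequence, $u$ and $v$ converge pointwise, and hence in $L^1$ by Scheff\'e's lemma. The tie set of the limit is null, so $\one_D$ converges almost everywhere. Thus $G$ is continuous and attains its maximum.

Every outcome has $V\ge0$. The line $V=0$ meets the segment from $(\bar\alpha,\bar\beta)$ to $(1,1)$ at the point $X=(\beta_X/\tau,\beta_X)$, where
\[
1-\beta_X=\frac{(\tau-1)(1-\bar\beta)}{\tau-1+\bar V}.
\]
By Theorem~\ref{thm:tri}, every outcome is a convex combination of $(0,0)$, $(\bar\alpha,\bar\beta)$ and $X$. The first two points are attainable. The gain at the third is $G_X=(k_1-k_0)\beta_X$, which is also an average of $\bar G$ and $k_1-\tau k_0$ with positive weights.
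\begin{enumerate}
\item Here $G_X\le0$ and $\bar G<0$, so $G^*=0$. An optimal outcome puts no weight on $(\bar\alpha,\bar\beta)$. Hence $V=0$ and $D$ is empty.
\item Here $G_X\le0\le\bar G$, so $G^*=\bar G$. If $\bar G>0$, the optimal outcome is unique and has $V=\bar V$. By Theorem~\ref{thm:tri}, the policy is antipodal.
\item Here $0<G_X\le\bar G$, and $G_X<\bar G$ if $\bar G>k_1-\tau k_0$. We conclude as in Case 2.
\item Here $G_X>\max\{0,\bar G\}$, so $G^*\le G_X$. For a deterministic policy with $r\to0$, we have $V/\beta=1-M(t_r)/M(t_r-r)\to0$. By \eqref{eq:gain} its gain is eventually positive, so $G^*>0$.
\end{enumerate}

It remains to exclude separations $r\in(0,d)$ in Case 4. Suppose that such an $r$ is optimal. Realize it on the line $\R\ve$ by $s_0=-a_0r/d$ and $s_1=a_1r/d$, and use the coordinate $x=y-s_0$. We replace $\mu_0$ by $\delta_{s_0+h}$ with $|h|$ small, or by $\frac12(\delta_{s_0-\sqrt h}+\delta_{s_0+\sqrt h})$ with $h\ge0$ small. Both are admissible.

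The $h$-derivative at $0$ of the density under $\HH_0$ is $\varphi f$, with $f(x)=x$ and $f(x)=(x^2-1)/2$, respectively. In both cases $\ell$ remains strictly increasing, and its zero $t=t_r$ moves at rate $f(t)/r$. Hence
\[
G'(0)=-\tau(k_1-k_0)\frac{\varphi(t)f(t)}r-\tau k_0\int_t^\infty\varphi f .
\]
For the first perturbation this must vanish, which means $(k_1-k_0)t/r+k_0=0$. For the second it then equals
\[
-\frac{\tau\varphi(t)}2\Big[(k_1-k_0)\frac{t^2-1}r+k_0t\Big]=\frac{\tau\varphi(t)(k_1-k_0)}{2r}>0,
\]
contradicting optimality.
\end{proof}

\begin{remark}
(i) If $\tau=1$ and ties are broken in favor of the transmitter, all three vertices in Theorem~\ref{thm:tri} are attainable. Then $G^*=\max\{0,\bar G,k_1-k_0\}$.

(ii) The triangle bound is also asymptotically exact as $\tau\to1$ with $a_0,a_1$ fixed, since $(1,1)$ can then be approached. To see this, fix $R$. The functions $\varphi(\cdot-s)-\varphi$ with $|s|\le\min\{a_0,a_1\}$ span a dense subspace of $C[-R,R]$. Indeed, if a measure annihilates them, its convolution with $\varphi$ is constant by analyticity, so the measure is zero. Hence some $\nu$ of total mass zero, supported on such points $s$, has $\nu*\varphi>0$ on $[-R,R]$. Let $\mu_1$ and $\mu_0$ be the normalizations of $\nu_+$ and $\nu_-$, placed on $\R\ve$. Then $D\supset[-R,R]$ along this line for all $\tau$ near $1$, and $R$ is arbitrary.
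\end{remark}

\subsection{Robustness around the Team Setup}

\begin{cor}\label{cor:rob}
Let $0<\tau<\infty$ and $k_0>0$. If
\begin{equation}\label{eq:rob}
\frac{\tau\bar\alpha}{\bar\beta}<\frac{k_1}{k_0}<\frac{\tau(1-\bar\alpha)}{1-\bar\beta},
\end{equation}
then the optimal policies are exactly the antipodal ones. For fixed powers and noise, \eqref{eq:rob} holds in a neighborhood of every team setup with $0<\tau<\infty$.
\end{cor}

\begin{proof}
Condition \eqref{eq:rob} says that $\bar G>\max\{0,k_1-\tau k_0\}$, so Theorem~\ref{thm:tri} gives the first claim. With identical priors and costs, $k_0=k_1>0$. The antipodal likelihood ratio test satisfies $\tau\bar\alpha<\bar\beta$ and $1-\bar\beta<\tau(1-\bar\alpha)$, so \eqref{eq:rob} holds there. All its terms are continuous in the priors and costs.
\end{proof}

This qualifies the conclusion of \cite[Section 3.2]{SGY} that the Stackelberg equilibrium is not robust at the team setup. It is robust for every fixed $d$. What fails is uniformity in $d$. For $\tau>1$, the left end of \eqref{eq:rob} is the exact threshold for informativeness, and it tends to $1$ as $d\to0$.

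\subsection{Application to the Motivating Examples}

\subsubsection{Subjective Priors}
Let $\tau>1$. The equilibrium is non-informative if $\pi_1^t\pi_0^r/(\pi_0^t\pi_1^r)$ lies below the interval in \eqref{eq:rob}, and antipodal if it lies inside. The endpoints tend to $0$ and $\infty$ as $d\to\infty$. So for any fixed priors, antipodal signaling is exactly optimal once the SNR is large enough.

\subsubsection{A Transmitter with a Preferred Decision}
We have $k_1-\tau k_0-\bar G=(k_1-k_0)(1-\bar\beta)-k_0(\tau-1+\bar V)$. Hence, if $\tau>1$, $k_0\le0$ and $k_1>k_0$, Case 4 applies at every SNR. For $k_0=0$, Table~\ref{tab} and $G^*\ge\bar G$ give $k_1-G^*\asymp\Q(d/2)$ as $d\to\infty$. We turn to $k_0<0$.

\section{THE HIGH-SNR REGIME}\label{sec:snr}

Let $\tau>1$ and $k_0<\min\{0,k_1\}$. By \eqref{eq:gain},
\begin{equation}\label{eq:loss}
k_1-k_0-G=(k_1-k_0)(1-\beta)+|k_0|V\asymp\Lambda,
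\end{equation}
where
\begin{equation}\label{eq:Lam}
\Lambda:=1-\beta+V=1-\tau\alpha=\int\big[u\one_{D^c}+(u-v)_+\big].
\end{equation}
Without noise, the value is $k_1-k_0$. It is obtained by pooling a fraction $1/\tau$ of $\HH_0$ with $\HH_1$, as in \cite{KG}. Deterministic policies do not approach this value: in \eqref{eq:det} we have $t_r\ge\sqrt{2\ln\tau}$, so $\alpha\le1/(2\tau)$ and $\Lambda\ge1/2$.

Define
\[
a=\tfrac12\big(a_0+\min\{a_0,a_1\}\big).
\]
For equal powers $P$ and scalar noise of variance $\sigma^2$, this is $\sqrt P/\sigma$. Let $G_J^*$ be the supremum of $G$ over policies for which $\supp\mu_1$ has at most $J$ points.

\begin{thm}\label{thm:snr}
Fix $\tau>1$, $k_0<\min\{0,k_1\}$, the ratio $P_0/P_1\le9$, and an integer $J\ge2$. For all sufficiently large $a$,
\[
k_1-k_0-G^*\asymp\frac{e^{-a^2/2}}{a^{1/2}(\ln a)^{1/4}},\qquad\qquad
k_1-k_0-G_J^*\asymp\frac{e^{-a^2/2}}{a^{1/2}} .
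\]
The constants and the threshold on $a$ depend only on the fixed quantities, and not on $n$ or $\Sigma$. In particular, for large $a$, every equilibrium uses more than $J$ signal levels under $\HH_1$.
\end{thm}

By \eqref{eq:loss}, it suffices to show that the infimum of $\Lambda$ has order $e^{-a^2/2}(aK)^{-1/2}$, with $K\asymp\sqrt{\ln a}$ for unrestricted policies and $K\asymp1$ for $J$ levels. Throughout the section $a$ is large, and $C$ denotes constants that may change from line to line.

\subsection{Achievability}

We add a small correction to the pooling policy, near the middle of the signal range. It must move the decision threshold while contributing little to $V$. The next lemma supplies it.

\begin{lemma}\label{lem:primal}
For $K=1$, and also for $K=\sqrt{\ln a}$, there is a real signed measure $m$ on $[0,a/4]$ whose transform $F(y)=\int e^{sy}m(\mathrm ds)$ satisfies
\[
F(y)\ge e^{-ay}\ \ (y\ge0),\qquad\int_0^\infty F(y)e^{-y^2/2}\dd y\lesssim\frac1K,\qquad\int\frac{|m|(\mathrm ds)}{1+s}\lesssim\frac1K .
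\]
For $K=1$ one can take $m=\delta_0$.
\end{lemma}

\begin{proof}
The case $K=1$ is immediate. For the other, put $L=\ln a$ and $B=a/8$. Using the principal logarithm, let
\[
\lambda(s)=\ln\frac{e^4B}s,\qquad\chi(s)=\exp\Big(\frac{200\,i s^2}{\lambda(s)}-\frac{2s^4}{B^2}\Big).
\]

\emph{Step 1: a contour estimate.} Let $0<r\le B$, $0\le\vartheta\le\pi/2$ and $\lambda=\lambda(r)\ge4$. Then
\[
\ln|\chi(re^{i\vartheta})|=-\frac{200r^2A}{\lambda^2+\vartheta^2}-\frac{2r^4\cos4\vartheta}{B^2},\qquad A=\lambda\sin2\vartheta+\vartheta\cos2\vartheta .
\]
In particular $|\chi|\le1$ on $(0,B]$. Let $\Gamma$ run from $0$ along the curve $\vartheta=\pi/2-1/\lambda(r)$ until $r=B$, and then along the circular arc to the point $B$. We claim that
\begin{equation}\label{eq:chi}
|\chi(s)|\le e^{-(\re s)^2}\quad\text{on }\Gamma .
\end{equation}
On the curve, $A\ge4\sin\frac12-\frac\pi2>\frac13$, $\cos4\vartheta>0$ and $\re s\le r/\lambda$. So $\ln|\chi|\le-200r^2/(6\lambda^2)\le-(\re s)^2$. On the part of the arc with $\vartheta\ge1/4$, again $A>1/3$, and $\ln|\chi|\le-\frac{200}{57}B^2+2B^2\le-B^2$. On the rest of the arc, $A\ge0$ and $\cos4\vartheta\ge1/2$, so $\ln|\chi|\le-B^2$. This proves \eqref{eq:chi}.

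\emph{Step 2: a transform of slow growth.} On $[0,B]$ define
\[
m_0(\mathrm ds)=\frac{\sqrt L\,\re\chi(s)}{(\sqrt L+s)^2}\dd s,\qquad H(y)=\int e^{sy}m_0(\mathrm ds).
\]
The total variation of $m_0$ is at most $1$. By Cauchy's theorem, for real $y$,
\[
H(y)=\re\int_\Gamma e^{sy}\chi(s)\frac{\sqrt L}{(\sqrt L+s)^2}\dd s .
\]
On $\Gamma$ we have $|\sqrt L+s|^2\ge L+r^2$, and on the curve $|\mathrm ds|\le2\dd r$. Hence $\int_\Gamma\sqrt L\,|\sqrt L+s|^{-2}|\mathrm ds|\le C$. Since $xy-x^2\le y^2/4$, the bound \eqref{eq:chi} gives $|H(y)|\le Ce^{y^2/4}$.

By dominated convergence, as $a\to\infty$ and uniformly in $x\le0$,
\[
H(x/\sqrt L)\to h(x):=\int_0^\infty e^{\sigma x}\frac{\cos(200\sigma^2)}{(1+\sigma)^2}\dd\sigma .
\]
The function $h$ is continuous and vanishes at $-\infty$. It is not identically zero, by uniqueness of Laplace transforms. So there is a fixed interval $I=[-x_1,-x_1+c]\subset(-\infty,0]$, with $c>0$, on which $h\ne h(-1)$.

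\emph{Step 3: division and squaring.} With $y_0=-1/\sqrt L$, let
\[
H_1(y)=\frac{H(y)-H(y_0)}{\sqrt L\,(y-y_0)}=\int_0^Be^{sy}\xi(s)\dd s,\qquad\xi(s)=\frac1{\sqrt L}\int_s^Be^{(s'-s)y_0}m_0(\mathrm ds').
\]
Then $|\xi|\le1/\sqrt L$ and $\int_0^B|\xi|\le1$. Thus $|H_1(y)|\le1$ for $y\le0$, while Step 2 gives $|H_1(y)|\le Ce^{y^2/4}/(1+\sqrt Ly)$ for $y\ge0$. Also, $|H_1(x/\sqrt L)|$ is bounded below on $I$ by a positive constant. For a large constant $C_1$, set
\[
F(y)=C_1H_1\Big(y-\frac{x_1}{\sqrt L}\Big)^2+\frac1{\sqrt L},\qquad m(\mathrm ds)=C_1e^{-sx_1/\sqrt L}(\xi*\xi)(s)\dd s+\frac{\delta_0(\mathrm ds)}{\sqrt L}.
\]
We have $F\ge1$ on $[0,c/\sqrt L]$, and $F(y)\ge1/\sqrt L\ge e^{-ay}$ beyond that interval. The bounds on $H_1$ give $\int_0^\infty Fe^{-y^2/2}\dd y\lesssim1/\sqrt L$. Finally, $|\xi*\xi|(s)\le s/L$ and $\int|\xi*\xi|\le1$. Splitting the integral at $s=\sqrt L$ gives the last assertion.
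\end{proof}

\begin{proof}[Proof of the upper bounds in Theorem~\ref{thm:snr}]
We signal on the line $\R\ve$, so the other coordinates play no role. Shift its origin so that $-a_0$ and $\min\{a_0,a_1\}$ become $-a$ and $a$. Then $[-a,a]$ is admissible under $\HH_0$. Since $a_0\le3a_1$, the interval $[0,a]$ is admissible under $\HH_1$.

Take $m$ from Lemma~\ref{lem:primal} and let $t=\ln(a/K)/(2a)\in(0,1)$. Let $\nu$ be the translate by $t$ of the measure $\tau\varphi(a+t)\,m(\mathrm ds)/\varphi(s)$. Its total variation is $O(ae^{-a^2/2+a^2/32})$, which tends to zero. With $p=1-\nu_+(\R)$ and $\kappa=\tau-1+\nu(\R)\in(0,\tau)$, the formulas
\[
\mu_1=\nu_++p\,\delta_a,\qquad\tau\mu_0=\nu_-+p\,\delta_a+\kappa\,\delta_{-a}
\]
therefore define an admissible policy. For $y\ge0$,
\[
(u-v)(t+y)=\varphi(a+t)e^{-y^2/2}\big[\tau F(y)-\kappa e^{-(a+t)y}\big]>0 .
\]
So $D\supset[t,\infty)$. On $(-\infty,t)$ the integrand in \eqref{eq:Lam} is at most $u$. Consequently,
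\begin{align*}
\Lambda&\le\Q(a-t)+\tau\varphi(a+t)\Big[\int M(s)\,|m|(\mathrm ds)+\int_0^\infty F(y)e^{-y^2/2}\dd y\Big]\\
&\lesssim e^{-a^2/2}\Big(\frac{e^{at}}a+\frac{e^{-at}}K\Big)=\frac{2e^{-a^2/2}}{\sqrt{aK}} .
\end{align*}
For $K=1$ and $m=\delta_0$, the policy has two levels under each hypothesis.
\end{proof}

\subsection{Converse}

For the converse, we integrate $u-v$ against a test function placed at a point of the decision boundary. Call $\theta:[0,\infty)\to\R$ a \emph{$K$-test for a set $\mathcal X\subset\R$} if, with $T(s)=1+\int_0^\infty e^{sy}\theta(y)\dd y$,
\begin{equation}\label{eq:test}
|\theta(y)|\le Ke^{-5y^2},\qquad\theta\le0\text{ on }[0,a^{-1/4}],\qquad T\ge0\text{ on }\R,\qquad T(s)\le\frac K{1+s_+}\text{ on }\mathcal X .
\end{equation}

\begin{lemma}\label{lem:dual}
For large $a$: (i) every set of at most $J$ points has a $K$-test with $K=4^Je^{20J^2}$; (ii) the set $(-\infty,a^2]$ has a $K$-test with $K=C\sqrt{\ln a}$.
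\end{lemma}

\begin{proof}
(i) Let $Z(s)=\int_0^1e^{sy}\dd y$ and
\[
T(s)=\prod_{x\in\mathcal X,\ x\ge0}\Big(1-\frac{Z(s)}{Z(x)}\Big)^2=1+\sum_{p=1}^{2J}(-1)^pc_pZ(s)^p .
\]
Since $Z(x)\ge1$ for $x\ge0$, we have $c_p\ge0$, $\sum_pc_p\le4^J$ and $\sum_{p\ge2}c_p\le4^Jc_1$. The corresponding function is $\theta=\sum_p(-1)^pc_p\one_{[0,1]}^{*p}$. It is supported in $[0,2J]$ and bounded by $4^J$. On $[0,1]$ it is at most $-c_1(1-4^Jy)$. Finally, $T$ vanishes at the nonnegative points of $\mathcal X$, and $T\le1$ on $(-\infty,0]$.

(ii) Put $b=a^2$ and $L=\ln(eb)$. In the first quadrant define
\[
g(y)=\frac{\psi(y)}{(1+\sqrt Ly)^3},\qquad\psi(y)=\exp\Big(\frac{40i}\pi y^2\ln\frac{eb}y-10y^2\Big).
\]
Let $\omega(y)=-\im g(y)/(\pi y)$ on $(0,b]$, and $\omega=0$ elsewhere. We take $\theta=2\omega+\omega*\omega$, so that
\[
T=U^2\ge0,\qquad U(s)=1+\int_0^be^{sy}\omega(y)\dd y .
\]

From $|\sin x|\le|x|$ and $y\ln(eb/y)\le Ly+1$, we obtain
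\[
|\omega(y)|\le C\sqrt L\,(1+\sqrt Ly)^{-2}e^{-10y^2}.
\]
This gives $|\theta(y)|\le C\sqrt Le^{-5y^2}$, and also $|U(s)|\le C$ for $s\le0$. Uniformly on $(0,a^{-1/4}]$ we have $-\omega(y)=(1+o(1))\frac{40}{\pi^2}\,y\ln(eb/y)$, and $y\ln(eb/y)$ is increasing and $o(1)$ there. Hence $(\omega*\omega)(y)\le2y\,\omega(y)^2\le|\omega(y)|$ on this interval, and so $\theta\le0$ on it.

It remains to prove
\begin{equation}\label{eq:U}
|U(s)|\le\frac C{1+s/\sqrt L}\qquad(0\le s\le b),
\end{equation}
which implies $T(s)\le C\sqrt L/(1+s)$. Let $r\le b$, $0\le\vartheta\le\pi/2$ and $x=|4\vartheta/\pi-1|$. Then
\begin{align*}
\frac{\ln|\psi(re^{i\vartheta})|}{10r^2}&=-\frac4\pi\ln\frac{eb}r\,\sin2\vartheta+\Big(\frac{4\vartheta}\pi-1\Big)\cos2\vartheta\\
&\le-\cos\frac{\pi x}2-x\sin\frac{\pi x}2\le-(1-x+x^2)\le-\frac34 .
\end{align*}
Apply Cauchy's theorem to $e^{sy}g(y)/y$ on the quarter disc of radius $b$, indented at the origin. By the last estimate, the outer arc contributes $O(e^{-b^2})$. The indentation contributes $i\pi/2$, since $g(y)\to1$ as $y\to0$. Taking imaginary parts,
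\[
U(s)=\frac12-\frac1\pi\int_0^b\im\big(e^{isr}g(ir)\big)\frac{\mathrm dr}r+O(e^{-b^2}).
\]
Substitute $r=x/\sqrt L$ and $\sigma=s/\sqrt L$. Then $g(ir)=(1+ix)^{-3}e^{W(x)}$, where
\[
W(x)=-\frac{10x^2}L-\frac{40i}\pi\,\frac{x^2}L\ln\frac{eb\sqrt L}x .
\]
Extending the integral to all $x>0$ changes it by $O(e^{-b^2})$. Since $\int_0^\infty e^{-x}\sin(\sigma x)\dd x/x=\arctan\sigma$, we get
\[
U(s)=\frac12-\frac{\arctan\sigma}\pi-\frac1\pi\im\int_0^\infty e^{i\sigma x}f(x)\dd x+O(e^{-b^2}),
\]
where
\[
f(x)=\frac{(1+ix)^{-3}-e^{-x}}x+\frac{e^{W(x)}-1}{x(1+ix)^3}.
\]
The first term of $f$ is a fixed integrable function with an integrable derivative. For the second, note that $\re W\le0$ and $|W|+x|W'|\le Cx^2(1+|\ln x|)$, uniformly in $L$. So this term and its derivative are bounded by $C(1+|\ln x|)(1+x)^{-2}$. Therefore $\int_0^\infty(|f|+|f'|)\le C$, and integration by parts bounds the Fourier integral by $C/(1+\sigma)$. The same bound holds for $\frac12-\frac1\pi\arctan\sigma$, which proves \eqref{eq:U}.
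\end{proof}

\begin{proof}[Proof of the lower bounds in Theorem~\ref{thm:snr}]
Fix a policy. Take $K$ from Lemma~\ref{lem:dual}(i) for the bound with $J$ levels, and from Lemma~\ref{lem:dual}(ii) for the unrestricted bound. We must show $\Lambda\gtrsim e^{-a^2/2}(aK)^{-1/2}$, so we may assume $\Lambda\le e^{-a^2/2}$. Then $\alpha=1/\tau-o(1)$ by \eqref{eq:Lam}, and Lemma~\ref{lem:iso} applies.

\emph{Step 1: two clusters of signals.} Let $\epsilon=3(\ln a)/a$, so that $\Q(a-\epsilon)\asymp a^2e^{-a^2/2}$. By \eqref{eq:iso} and $d\asymp a$,
\[
\Lambda\ge1-\beta=\int_{D^c}e^\ell v\ge\int\varphi(z)M(d-z)\dd\mu_0\gtrsim a^2e^{-a^2/2}\,\mu_0\{|z|\le a-\epsilon\}.
\]
Hence $\mu_0\{|z|\le a-\epsilon\}=O(a^{-2})$. Since $\int\Q(z)\dd\mu_0=\alpha$, it follows that
\[
\mu_0\{z\ge a-\epsilon\}=1-1/\tau+o(1),\qquad\mu_0\{z\le-a+\epsilon\}=1/\tau+o(1).
\]
Also $\Lambda\ge\int\Q(-z)\dd\mu_1$, which gives $\mu_1\{z\le-a+\epsilon\}=1-o(1)$.

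Choose $j$ with $a_j=\min\{a_0,a_1\}$. Let $\mu^-$ be the restriction of $\mu_0$ to $\{z\ge a-\epsilon\}$, and $\mu^+$ the restriction of $\mu_j$ to $\{z\le-a+\epsilon\}$. Both have mass $\asymp1$. The functions $q_\pm=\mu^\pm*\varphi_n$ satisfy
\begin{equation}\label{eq:q}
q_-\le v,\qquad q_+\le\max\{u,v\},\qquad\int_Dq_-+\int_{D^c}q_+\lesssim a^2e^{-a^2/2}.
\end{equation}

Let $s\in\supp\mu^-$ and $s'\in\supp\mu^+$. Then $\|s\|\le a_0$, $\|s'\|\le a_j$ and $a_0+a_j=2a$. Since $z$ is $1$-Lipschitz, $\|s-s'\|\ge2a-2\epsilon$. So both norms are within $2\epsilon$ of their bounds, and the angle $\vartheta$ between $-s$ and $s'$ satisfies
\[
2\|s\|\|s'\|(1-\cos\vartheta)=(\|s\|+\|s'\|)^2-\|s-s'\|^2\le8a\epsilon .
\]
Thus $\vartheta=O(\sqrt{\epsilon/a})$. Take the first coordinate axis through one point of $\supp\mu^+$, and move the origin along it to $(a_j-a_0)/2$. Write points as $(r,w)\in\R\times\R^{n-1}$. Then
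\begin{equation}\label{eq:geo}
r=\pm a+O(\epsilon)\quad\text{and}\quad\|w\|^2=O(\ln a)\qquad\text{on }\supp\mu^\pm .
\end{equation}
Let $\rho_\pm(w)=\int q_\pm(r,w)\dd r$ and $\rho_*=\min\{\rho_-,\rho_+\}$. From \eqref{eq:geo},
\begin{equation}\label{eq:qlow}
q_\pm(r,w)\ge a^{-C}\rho_*(w)\,\varphi(r\mp a)\qquad(|r|\le a).
\end{equation}
If $n=1$, there is a single $w$, and integrals over $w$ are evaluations.

\emph{Step 2: the decision boundary on a typical line.} Define
\[
\Lambda(w)=\int\big[u\one_{D^c}+(u-v)_+\big]\dd r,\qquad\tilde\Lambda(w)=\Lambda(w)+\int\big[q_-\one_D+q_+\one_{D^c}\big]\dd r .
\]
Call $w$ \emph{good} if $\tilde\Lambda(w)\le e^{\sqrt a-a^2/2}\rho_*(w)$, and \emph{bad} otherwise. By \eqref{eq:Lam} and \eqref{eq:q},
\begin{equation}\label{eq:bad}
\int_{\rm bad}\rho_*\dd w\lesssim a^2e^{-\sqrt a}.
\end{equation}
Fix a good $w$, regard all functions as functions of $r$, and put $\eta=a^{-1/3}$. All signals have first coordinate $O(a)$, so $(\ln u)'=O(a)$ on $[-2a,2a]$. Since $\varphi(a-\eta)\asymp e^{a^{2/3}-a^2/2}$, each of the following would contradict goodness.
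\begin{enumerate}
\item \underline{$\ell(r)=-1$ for some $r$ with $\eta\le|r|\le a$.} Then $[r,r+1/d]\subset D^c$, so $\Lambda(w)\gtrsim u(r)/a$. But $e\,u(r)=v(r)\ge\max\{q_-(r),q_+(r)\}\ge a^{-C}\rho_*\varphi(a-\eta)$.
\item \underline{$\ell>-1$ throughout $[-a,-\eta]$.} Then $q_-\le q_-\one_D+e\,u\one_{D^c}$ on this interval. By \eqref{eq:qlow}, $\tilde\Lambda(w)\ge a^{-C}\rho_*$.
\item \underline{$\ell\le0$ throughout $[\eta,2\eta]$.} Then $\tilde\Lambda(w)\ge\int_\eta^{2\eta}q_+\ge a^{-C}\rho_*\varphi(a-\eta)$.
\end{enumerate}
By continuity, $\ell<-1$ on $[-a,-\eta]$ and $\ell>-1$ on $[\eta,a]$, and $\ell$ has a first zero $t$ in $[-\eta,2\eta]$. In particular $[t-1,t]\subset D^c$. Hence
\begin{equation}\label{eq:plus}
q_+(t)\le u(t)\lesssim a\int_{t-1}^tu\le a\Lambda(w).
\end{equation}

\emph{Step 3: applying the test.} On this line we can write $u(t+y)=\int\varphi(y-s)\gamma_1(\mathrm ds)$ and $v(t+y)=\int\varphi(y-s)\gamma_0(\mathrm ds)$. Here $\gamma_0,\gamma_1$ are finite positive measures on $[-a^2,a^2]$, and $\gamma_1$ has at most $J$ support points if $\mu_1$ does. Let $\theta$ be a $K$-test for $\supp\gamma_1$. Using $\varphi(y-s)e^{y^2/2}=\varphi(s)e^{sy}$ and $u(t)=v(t)$, we obtain
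\begin{equation}\label{eq:id}
\int\varphi T\dd\gamma_0=\int\varphi T\dd\gamma_1+\int_0^\infty(v-u)(t+y)\,e^{y^2/2}\theta(y)\dd y .
\end{equation}
We estimate the three terms in turn.

For $s\le-a/2$ we have $T(s)\ge1-2K/a\ge1/2$. The part of $\gamma_0$ that comes from $\mu^-$ lies in this range. Since $T\ge0$, the left side is at least $q_-(t)/2$.

Next, $\varphi(s)/(1+s_+)\lesssim\int_{-1}^0\varphi(y-s)\dd y$ for all $s$. By \eqref{eq:test}, the first term on the right is at most $CK\int_{t-1}^tu\le CK\Lambda(w)$.

In the last term, use $(v-u)\theta\le(u-v)_+|\theta|+(v-u)_+\theta_+$. The first summand contributes at most $K\Lambda(w)$. The second vanishes for $y\le2\eta$, because $2\eta\le a^{-1/4}$. If $y>2\eta$ and $t+y\le a$, then $\ell(t+y)>-1$, so $(v-u)_+\le e\,u\one_{D^c}$. This range contributes at most $eK\Lambda(w)$. If $t+y>a$, then $y\ge a/2$ and $e^{y^2/2}|\theta(y)|\le Ke^{-a^2}$.

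Thus \eqref{eq:id} gives $q_-(t)\lesssim K\big(\Lambda(w)+e^{-a^2}\int v\dd r\big)$. Together with \eqref{eq:plus}, this yields
\begin{equation}\label{eq:line}
\sqrt{q_-(t,w)\,q_+(t,w)}\lesssim\sqrt{aK}\,\Big(\Lambda(w)+e^{-a^2}\int v(r,w)\dd r\Big).
\end{equation}

\emph{Step 4: integration over the lines.} The measure $\mu^-\otimes\mu^+$ has mass at most one. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:cs}
\sqrt{q_-(y)q_+(y)}\ge\iint e^{-\|s-s'\|^2/8}\,\varphi_n\Big(y-\frac{s+s'}2\Big)\mu^-(\mathrm ds)\,\mu^+(\mathrm ds').
\end{equation}
Let $s_\perp$ denote the last $n-1$ coordinates of $s$, and put
\[
\rho(w)=\iint\varphi_{n-1}\Big(w-\frac{s_\perp+s'_\perp}2\Big)\mu^-(\mathrm ds)\,\mu^+(\mathrm ds').
\]
Then $\int\rho\asymp1$. In \eqref{eq:cs} we have $\|s-s'\|\le2a$, and the first coordinate of $(s+s')/2$ is $O(\epsilon)$. Since $|t|\le2\eta$, the left side of \eqref{eq:line} is $\gtrsim e^{-a^2/2}\rho(w)$.

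The analogue of \eqref{eq:cs} in dimension $n-1$, combined with \eqref{eq:geo}, gives $\rho\le a^C\sqrt{\rho_-\rho_+}$. By \eqref{eq:bad},
\[
\int_{\rm bad}\rho\le a^C\Big(\int_{\rm bad}\rho_*\Big)^{1/2}\Big(\int(\rho_-+\rho_+)\Big)^{1/2}=o(1).
\]
Integrating over the good $w$, and using $\int v=\tau$, we conclude that
\[
e^{-a^2/2}\lesssim\sqrt{aK}\,\big(\Lambda+\tau e^{-a^2}\big).
\]
Hence $\Lambda\gtrsim e^{-a^2/2}(aK)^{-1/2}$. No constant in the argument depends on $n$ or $\Sigma$. The last assertion of the theorem follows because the two orders differ by the unbounded factor $(\ln a)^{1/4}$.
\end{proof}

\section{CONCLUDING REMARKS}\label{sec:con}

We analyzed the Stackelberg hypothesis testing game over a peak-limited Gaussian channel without restricting the signal distributions. For $\tau\ne1$, the informativeness criterion of the deterministic game remains exact, and so does its solution in Cases 1--3 of Table~\ref{tab}. Its intermediate separations are never optimal. Under the assumptions of Theorem~\ref{thm:snr}, deterministic policies lose a constant relative to noiseless persuasion, while optimal policies lose an amount of order $e^{-a^2/2}a^{-1/2}(\ln a)^{-1/4}$ and need unboundedly many levels.

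We have not determined the exact value in Case 4 at finite SNR, the leading constant in Theorem~\ref{thm:snr}, or the order of the loss when $P_0>9P_1$. Average power constraints, non-Gaussian noise and Nash equilibria with randomized signals are also not treated here.

\end{document}
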